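\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{hyp}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rb}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\covh}{\widehat{\mathrm{cov}}(\bh_C,\bh_E)}
\newcommand{\convD}{\stackrel{d}{\longrightarrow}}
\newcommand{\convP}{\stackrel{p}{\longrightarrow}}

\title{Nearly Uniform MSE Dominance in the Estimation\\ of a Scalar Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar parameter has a consistent estimator and a more precise one that may be biased. De Chaisemartin and D'Haultf\oe uille combine the two so that the largest asymptotic mean-squared-error (MSE) gain over the consistent estimator exceeds the largest loss. Their combination, however, loses at every large local bias. We construct a combination that has a strictly smaller asymptotic MSE than the consistent estimator at every local bias whose size lies outside an arbitrarily short, prescribed interval, and whose gain at zero bias exceeds any prescribed multiple $K$ of its largest loss. We also find the exact price of this guarantee. As the length $\eta$ of the interval vanishes, the best possible gain is $\exp\{-(4\pi^2\ell_K^2+o(1))/\eta^2\}$, where $\ell_K$ is determined by a Beurling--Selberg extremal problem. Finally, we give a closed-form estimator that beats the empirical-MSE-minimizing estimator at every local bias, and the consistent estimator at all large ones.
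\end{abstract}

\section{Introduction}

Suppose that a scalar $\beta_0$ can be estimated by $\bh_C$, which is consistent, or by $\bh_E$, which is less variable but consistent only under a restriction $H_0$. For instance, $\bh_C$ may be a 2SLS estimator and $\bh_E$ the OLS estimator. Or $\bh_C$ may come from an experiment, while $\bh_E$ pools the experiment with observational data.

\medskip
\citet{CD}, hereafter CD, study the weighted sum $\bh_{MSE}$ of the two estimators that minimizes an estimate of the MSE. Their main theorem has three parts. Under a fixed violation of $H_0$, $\bh_{MSE}$ is equivalent to $\bh_C$. Under $H_0$, it is asymptotically unbiased and more precise than $\bh_C$. Over local violations, its largest MSE gain relative to $\bh_C$ exceeds its largest loss, by a factor that their simulations put at about two. The theorem does not limit how often a loss occurs. In fact, $\bh_{MSE}$ gains on a bounded set of local biases and loses at all the large ones.

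\medskip
Some loss is unavoidable, because the usual estimator of a univariate normal mean is admissible. We show that it can be confined to an arbitrarily small set. Fix $K>0$ and an interval of length $\eta$, located anywhere on the positive half-line. We construct an estimator that has the three properties above, whose gain under $H_0$ is more than $K$ times its largest loss, and that is strictly better than $\bh_C$ unless the absolute standardized bias falls in the interval.

\medskip
We then determine how much an estimator with these guarantees can gain. The answer is $\exp\{-(4\pi^2\ell_K^2+o(1))/\eta^2\}$ as $\eta\to0$, and our construction attains it. The constant $4\pi^2\ell_K^2$ equals $\pi^2(K+2)^2$ for even $K$, and is about $65.85$ for the criterion of CD, $K=1$. The gain compatible with a short interval is therefore minute. These two results describe the limits of dominance for a scalar parameter, and are not a recommendation to use short intervals. In contrast, making the set of losses merely bounded costs nothing relative to $\bh_{MSE}$: we give a closed-form estimator that does so and improves on $\bh_{MSE}$ at every local bias.

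\medskip
We consider three extensions. First, we allow losses on an arbitrary set of small measure. Second, we show that combinations with nonnegative weights and bounded risk lose on a set of infinite measure, although an arbitrarily cheap modification makes that set bounded. Third, we treat estimators with different rates of convergence. There, CD require the asymptotic bias of $\bh_C$ to be at most $0.4$ standard deviations, whereas we allow any bound.

\medskip
Trading precision under a restriction against worst-case risk goes back to \citet{HL52} and \citet{B83,B84}. A large ratio of gain to loss is not new by itself: it is delivered by Bickel's estimators, or by the limited translation rules of \citet{EM} with a small threshold. The closest recent work is \citet{AKS}, who compute optimally adaptive combinations and show that risk-limited versions of them satisfy the inequality of CD. \citet{O22} compare combinations through their bias threshold, the bias at which they start losing to $\bh_C$, and \citet{LBD} study inference. Uniform dominance results such as those of \citet{H17} and \citet{CLS} need a vector parameter. In the Gaussian limit, $\bh_{MSE}$ reduces to the estimator of \citet{T68}, which is known to be inadmissible \citep{SC}. The complete class theorems of \citet{S63} and \citet{Br71} also lead one to expect that some improvement on $\bh_C$ exists once an interval of biases is deleted. They provide neither an estimator, nor the size of the improvement, nor a bound on the loss inside the interval.

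\medskip
We are not aware of earlier work that confines the losses to a small set, finds the price of doing so, or dominates $\bh_{MSE}$ explicitly. Several of our tools are borrowed. The extremal problem is due to Beurling and Selberg \citep[see][]{V85}, and \citet{L13} solves it for intervals of any length. Combining a sign condition with Poisson summation is familiar from \citet{CE}. The inversion of Gaussian smoothing by a complex shift is classical \citep[see][]{St89}. Our perturbation of $\bh_{MSE}$ is in the spirit of \citet{SS}.

\medskip
Section 2 states the main results, Section 3 the extensions, and Section 4 contains the proofs. None of them relies on simulations.

\section{Set up and main results}

We work under the assumption of CD.\footnote{The inequality between the two variances is reversed in the statement of their Assumption 1. Their text and proofs use the one below.}

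\begin{hyp}\label{A1} (Set-up)
\begin{enumerate}
\item $\sqrt n(\bh_C-\beta_0,\bh_E-\beta_E)$ converges in distribution to a centered normal vector with variances $\sigma_C^2>\sigma_E^2$ and covariance $\sigma_E^2$.
\item $n\Vh(\bh_C)\convP\sigma_C^2$, $n\Vh(\bh_E)\convP\sigma_E^2$ and $n\,\covh\convP\sigma_E^2$.
\end{enumerate}
\end{hyp}

Under $H_0$, $\beta_E=\beta_0$. Let $\sigma^2=\sigma_C^2-\sigma_E^2$ and $\widehat s^{\,2}=\Vh(\bh_C)+\Vh(\bh_E)-2\covh$, and let $T=(\bh_E-\bh_C)/\widehat s$ be the Hausman statistic.

\begin{definition} (Combined estimators) For a measurable $\psi:\R\to\R$, let
$$\bh_\psi=\bh_C+\frac{\Vh(\bh_C)-\covh}{\widehat s}\,\psi(T).$$
\end{definition}

The estimator $\bh_{MSE}$ corresponds to $\psi_0(x)=x/(1+x^2)$. When the variances are known, every location-equivariant function of $(\bh_C,\bh_E)$ has the form $\bh_\psi$. With $Z\sim\mathcal N(0,1)$, define
$$\Delta_\psi(g)=E\left[(\psi(g+Z)-Z)^2\right]-1.$$
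When $\beta_E=\beta_0+h/\sqrt n$, the asymptotic MSE of $\bh_\psi$ is $\sigma_C^2+\sigma^2\Delta_\psi(h/\sigma)$; see Lemma \ref{lem:limit}. As in CD, asymptotic MSE means the second moment of the limit distribution. Let $\Rb$ be the set of $\psi$ such that $\Delta_\psi$ is bounded. The gain under $H_0$, the largest loss and the loss set of $\psi\in\Rb$ are
$$G(\psi)=-\Delta_\psi(0),\qquad L(\psi)=\sup_g\Delta_\psi(g),\qquad A(\psi)=\{g:\Delta_\psi(g)>0\}.$$
Finally, let $W_{c,\eta}=\{g:c<|g|<c+\eta\}$.

\begin{thm}\label{thm:main} (Dominance outside a prescribed interval)

Let $K>0$, $c>0$ and $\eta\in(0,1]$. There is a function $\psi$, depending only on $(K,c,\eta)$, such that the following holds under Assumption \ref{A1}.
\begin{enumerate}
\item For fixed $\beta_E\neq\beta_0$, $\sqrt n(\bh_\psi-\beta_0)\convD\mathcal N(0,\sigma_C^2)$.
\item For $\beta_E=\beta_0$, $\sqrt n(\bh_\psi-\beta_0)\convD U_0$, with $E(U_0)=0$ and $\sigma_E^2<V(U_0)<\sigma_C^2$.
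\item For $\beta_E=\beta_0+h/\sqrt n$, $\sqrt n(\bh_\psi-\beta_0)\convD U_h$, where
$$E(U_h^2)<\sigma_C^2\quad\text{for every $h$ such that } h/\sigma\notin W_{c,\eta},$$
and
$$K\sup_{h\in\R}\left[E(U_h^2)-\sigma_C^2\right]<\sigma_C^2-E(U_0^2).$$
\end{enumerate}
\end{thm}

Points 1 and 2, together with the last inequality for $K=1$, imply all the conclusions that CD obtain for $\bh_{MSE}$. The main addition is the first inequality of Point 3. An exceptional interval cannot be dispensed with: by Lemma \ref{lem:cons} below, $A(\psi)$ is a nonempty open set unless $\psi=0$ almost everywhere.

\medskip
We now turn to the largest gain compatible with these guarantees,
$$G^*_{K,c}(\eta)=\sup\left\{G(\psi):\ \psi\in\Rb,\ A(\psi)\subset W_{c,\eta},\ G(\psi)\ge KL(\psi)\right\}.$$
No symmetry or smoothness is imposed in this supremum. Write $\F f(\xi)=\int f(x)e^{-i\xi x}dx$. Let $\B$ be the set of real, continuous, integrable functions $S$ such that $\F S$ vanishes outside $[-2\pi,2\pi]$, and let
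$$J(\ell)=\sup\left\{\int S:\ S\in\B,\ S\le\one_{(0,\ell)}\right\},\qquad \ell_K=\inf\{\ell>0:J(\ell)>K/2\}.$$

\begin{thm}\label{thm:price} (The exact price of near-dominance)

For all $K>0$ and $c>0$,
$$\lim_{\eta\to0}\ \eta^2\log G^*_{K,c}(\eta)=-4\pi^2\ell_K^2,$$
and this rate is attained by functions $\psi$ that satisfy Theorem \ref{thm:main}. Moreover, $\lfloor K/2\rfloor+1\le\ell_K\le K/2+1$. If $K<2$, then $\ell_K=2t/\pi$, where $t\in(\pi/2,\pi)$ solves $\tan(t)/t=1-2/K$.
\end{thm}

The exponent does not depend on where the interval is placed. For $K=1$, $t\simeq2.0288$ and $4\pi^2\ell_1^2\simeq65.85$. The mechanism is the following. Integrated over all biases, losses must exceed gains. To fit those losses in a short interval, $\Delta_\psi$ must contain frequencies of order $1/\eta$. Gaussian noise damps frequency $\xi$ by $e^{-\xi^2/2}$, so producing it with amplitude $\eps$ adds an MSE of roughly $\eps^2e^{\xi^2}$. This is affordable only when $\eps$ is below roughly $e^{-\xi^2}$.

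\medskip
The next result shows that the whole gain of $\bh_{MSE}$ can be kept if the loss set only has to be bounded. Let
\begin{equation}\label{eq:star}
\psi_*(x)=\frac{x}{1+x^2}-2^{-18}(1+x^2)(32x^5-104x^3+58x)e^{-3x^2/2}-\frac{3x(2+x^2)}{2(1+x^2)(2^{27}+x^2)}.
\end{equation}

\begin{thm}\label{thm:dom} (A uniform improvement on $\bh_{MSE}$)

Under Assumption \ref{A1}, $\bh_{\psi_*}$ satisfies Points 1 and 2 of Theorem \ref{thm:main}. In addition:
\begin{enumerate}
\item $\Delta_{\psi_*}(g)<\Delta_{\psi_0}(g)$ for every $g\in\R$.
\item $L(\psi_*)\le L(\psi_0)\le9/20<1/2<G(\psi_0)<G(\psi_*)$.
\item As $|g|\to\infty$, $g^2\Delta_{\psi_0}(g)\to3$ and $g^2\Delta_{\psi_*}(g)\to-3/4$. In particular, $A(\psi_*)$ is bounded.
\end{enumerate}
\end{thm}

Point 2 includes an analytic proof of the inequality that CD check numerically. The constants in \eqref{eq:star} are chosen so that the proof can be verified by hand, and the resulting improvement is numerically very small.

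\section{Extensions}

\subsection{Arbitrary loss sets of small measure}

One might hope to escape the price in Theorem \ref{thm:price} by scattering the losses over many tiny intervals. Let $|\cdot|$ denote Lebesgue measure and, for $K\ge0$, let
$$\Gamma_K(\eta)=\sup\left\{G(\psi):\ \psi\in\Rb,\ |A(\psi)|\le\eta,\ G(\psi)\ge KL(\psi)\right\}.$$
Translating $\psi$ translates $\Delta_\psi$, so measuring the gain at $g=0$ is no restriction here.

\begin{thm}\label{thm:meas}
For every $K\ge0$, all limit points of $\frac{\eta}{2\pi}\sqrt{\log(1/\Gamma_K(\eta))}$ as $\eta\to0$ lie between
$$\max\left\{1,\ (\sqrt{K+1}-1)^2\right\}\qquad\text{and}\qquad K+1.$$
In particular, $\Gamma_0(\eta)=\exp\{-(4\pi^2+o(1))/\eta^2\}$.
\end{thm}

The two bounds coincide at $K=0$ and are equivalent as $K\to\infty$. We have not identified the exact constant in between. Since $|W_{c,\eta}|=2\eta$ and $2\ell_K\le K+2$, no set of the same measure as $W_{c,\eta}$ improves the exponent of Theorem \ref{thm:price} by more than a factor $1+O(K^{-1/2})$ for large $K$.

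\subsection{The role of negative weights}

Asymptotically, $\bh_\psi$ puts weight $\psi(T)/T$ on $\bh_E$. That weight is nonnegative for $\bh_{MSE}$, for pre-test estimators and for soft thresholding. Let $\zeta(x)=\min\{1,\max(0,2-|x|)\}$.

\begin{prop}\label{prop:neg} Let $\psi\in\Rb$.
\begin{enumerate}
\item If $x\psi(x)\ge0$ for all $x$ and $\psi$ is not almost everywhere zero, then $|A(\psi)|=\infty$.
\item For $R\ge1$, let $\psi_R(x)=\zeta(x/R)\psi(x)-x/(R^2+x^2)$. Then $\Delta_{\psi_R}<0$ outside a bounded set, and for a constant $C$ depending only on $\psi$,
$$\Delta_{\psi_R}(g)\le\zeta(g/R)\Delta_\psi(g)+C/R\quad\text{for all }g.$$
\end{enumerate}
\end{prop}

By Point 1, the estimators of Section 2 must sometimes move away from $\bh_E$. Point 2 gives $G(\psi_R)\ge G(\psi)-C/R$ and $L(\psi_R)\le L(\psi)+C/R$. Hence the gain and loss of any rule with bounded risk, including the optimal rules of \citet{B83} and \citet{AKS}, can be matched to any accuracy by a rule that also beats $\bh_C$ at all large biases.

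\subsection{Estimators with different rates of convergence}

We now use the second assumption of CD, which covers a nonparametric $\bh_C$ with asymptotic bias $\mu$.

\begin{hyp}\label{A2} (Set-up) For some $r_n\to\infty$ with $r_n/\sqrt n\to0$:
\begin{enumerate}
\item $(r_n(\bh_C-\beta_0),\sqrt n(\bh_E-\beta_E))$ converges in distribution to a normal vector with mean $(\mu,0)$, variances $\sigma_C^2>0$ and $\sigma_E^2$, and covariance $\rho$.
\item $r_n^2\Vh(\bh_C)\convP\sigma_C^2$, $n\Vh(\bh_E)\convP\sigma_E^2$ and $\sqrt n\,r_n\covh\convP\rho$.
\end{enumerate}
\end{hyp}

\begin{thm}\label{thm:rates}
Let $B,K,c,\eta>0$. There is a function $\psi$, depending only on these four numbers, such that the following holds under Assumption \ref{A2} whenever $|\mu|\le B\sigma_C$.
\begin{enumerate}
\item For fixed $\beta_E\ne\beta_0$, $r_n(\bh_\psi-\bh_C)\convP0$.
\item For $\beta_E=\beta_0+h/r_n$, $r_n(\bh_\psi-\beta_0)\convD U_h$, where $E(U_h^2)<\mu^2+\sigma_C^2$ whenever $(h-\mu)/\sigma_C\notin W_{c,\eta}$, and
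$$K\sup_h\left[E(U_h^2)-\mu^2-\sigma_C^2\right]<\sup_h\left[\mu^2+\sigma_C^2-E(U_h^2)\right].$$
\end{enumerate}
\end{thm}

Choosing $c\ge B$ guarantees a gain under $H_0$. For $\bh_{MSE}$, CD obtain the last inequality with $K=1$ and $B=0.4$.

\section{Proofs}

Let $\phi$ be the standard normal density and $Pf(g)=E[f(g+Z)]$. If $\psi\in\Rb$, the triangle inequality in $L^2$ shows that $P(\psi^2)$, and hence $P\psi$, are bounded. Expanding the square and differentiating under the integral,
\begin{equation}\label{eq:risk}
\Delta_\psi=P(\psi^2)-2(P\psi)'.
\end{equation}
This equals $P(\psi^2-2\psi')$ when $\psi$ has a bounded derivative. We will also use
\begin{equation}\label{eq:peetre}
1+|g|\le(1+|g+Z|)(1+|Z|).
\end{equation}
With dominated convergence, it gives, for bounded $H$,
\begin{equation}\label{eq:tail}
\lim_{|x|\to\infty}x^2H(x)=\kappa\quad\Longrightarrow\quad\lim_{|g|\to\infty}g^2PH(g)=\kappa.
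\end{equation}

We need three standard facts \citep[see][]{Boas}. The set $\B$ consists of the entire functions of exponential type at most $2\pi$ that are real and integrable on $\R$. These functions are bounded and have integrable derivatives on $\R$. And an entire function $H$ of exponential type at most $\Omega$ satisfies
\begin{equation}\label{eq:PL}
|H(x+iy)|\le e^{\Omega|y|}\sup_\R|H|.
\end{equation}
Poisson's summation formula holds for continuous integrable functions of bounded variation. Therefore
\begin{equation}\label{eq:poisson}
\int S=\sum_{j\in\mathbb Z}S(j)\qquad\text{for all }S\in\B.
\end{equation}
Let $F(x)=\sin^2(\pi x)/(\pi x)^2$ and $k(x)=[F(x-1/4)+F(x+1/4)]/2$. Both are even elements of $\B$ with integral one, and $0\le F\le F(0)=1$. The two squared sines in $k$ sum to one, so
\begin{equation}\label{eq:k}
k(g/a)\ge\frac{a^2}{2\pi^2(1+|g|)^2}\qquad\text{for }0<a\le1.
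\end{equation}

We begin with five lemmas.

\begin{lemma}\label{lem:limit}
Suppose that Assumption \ref{A1} holds and that $\psi$ is continuous with $\psi(x)=O(1/|x|)$. Then Point 1 of Theorem \ref{thm:main} holds. If $\beta_E=\beta_0+h/\sqrt n$, then $\sqrt n(\bh_\psi-\beta_0)\convD U_h$ with $E(U_h^2)=\sigma_C^2+\sigma^2\Delta_\psi(h/\sigma)$. If $\psi$ is also odd and $G(\psi)>0$, Point 2 of Theorem \ref{thm:main} holds.
\end{lemma}

\noindent\textbf{Proof:} both $\sqrt n\,\widehat s$ and $\sqrt n[\Vh(\bh_C)-\covh]/\widehat s$ converge in probability to $\sigma$. For fixed $\beta_E\ne\beta_0$, $T/\sqrt n$ has a nonzero probability limit, so $\bh_\psi-\bh_C=O_P(1/n)$.

The limit in Assumption \ref{A1} can be written $(Y-\sigma Z,Y)$, with $Y\sim\mathcal N(0,\sigma_E^2)$ independent of $Z$. In the local case, the continuous mapping theorem gives the limit
$$U_h=Y+\sigma\left[\psi(h/\sigma+Z)-Z\right],$$
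which has the stated second moment. If $\psi$ is odd, $E(U_0)=0$. We have $V(U_0)>\sigma_E^2$ because $\psi$ is bounded, and $V(U_0)<\sigma_C^2$ if $G(\psi)>0$.

\begin{lemma}\label{lem:J}
\begin{enumerate}
\item $J(\ell)/\ell$ is nondecreasing, and $\ell-1\le J(\ell)\le\lceil\ell\rceil-1$.
\item If $J(\ell')>\kappa\ge0$ and $\ell>\ell'$, there is $S\in\B$ with $S\le\one_{(0,\ell)}$, $\int S>\kappa$ and $S(x)=O(x^{-2})$.
\item If $1<\ell<2$ and $t=\pi\ell/2$, then $J(\ell)=1/(1-\tan(t)/t)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} the monotonicity follows by replacing $S(x)$ with $S(\theta x)$, $0<\theta<1$. Selberg's theorem states that some $S\in\B$ satisfies $S\le\one_{(0,\ell)}$ and $\int S=\ell-1$ \citep[see][]{V85}. The upper bound follows from \eqref{eq:poisson}.

For Point 2, take $S_0\in\B$ with $S_0\le\one_{(0,\ell')}$ and $\int S_0>\kappa$. Let $\theta=\ell'/\ell$ and $S(x)=S_0(\theta x)F(\tau x)$, with $0<\tau\le1-\theta$. Then $S\in\B$, $S\le\one_{(0,\ell)}$, $S(x)=O(x^{-2})$, and $\int S\to\theta^{-1}\int S_0>\kappa$ as $\tau\to0$.

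Point 3 is a case of the problem solved by \citet{L13}; we include a proof. Let $r=\ell/2$, $\gamma=-\tan(t)/t>0$, $\vartheta(x)=x+\pi^{-1}\arctan(\gamma\pi x)$ and $x_j=\vartheta^{-1}(j)$. Then $x_0=0$ and $x_{\pm1}=\pm r$. We have
$$e^{2\pi i\vartheta(x)}=e^{2\pi ix}\frac{1+i\gamma\pi x}{1-i\gamma\pi x}=e^{2\pi ix}\left(2\int_0^\infty e^{-s+is\gamma\pi x}ds-1\right).$$
This function and its positive powers are integrals of $e^{i\xi x}$ against finite signed measures on $\{\xi\ge2\pi\}$. Hence $\int Se^{2\pi ij\vartheta}=0$ for $S\in\B$ and every integer $j\neq0$. Poisson's formula applied to $(S/\vartheta')\circ\vartheta^{-1}$ then gives
$$\int S=\sum_jS(x_j)/\vartheta'(x_j).$$
If $S\le\one_{(-r,r)}$, this is at most $1/\vartheta'(0)=1/(1+\gamma)$.

For equality, let $D(z)=\sin\pi z+\gamma\pi z\cos\pi z$. Its zeros solve $e^{2\pi iz}(1+i\gamma\pi z)=1-i\gamma\pi z$. Comparing moduli shows that they are real, so they are the $x_j$, and they are simple. By Hadamard's factorization,
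$$S(x):=\frac{D(x)^2}{D'(0)^2x^2(1-x^2/r^2)}=\left(1-\frac{x^2}{r^2}\right)\prod_{j\ge2}\left(1-\frac{x^2}{x_j^2}\right)^2.$$
The first expression shows that $S\in\B$. The second shows that $S\le\one_{(-r,r)}$, $S(0)=1$ and $S(x_j)=0$ for $j\ne0$. Thus $\int S=1/(1+\gamma)$.

\begin{lemma}\label{lem:inv}
Let $a\in(0,1]$, and let $f$ satisfy $f(a\,\cdot)\in\B$, $\int f=0$ and $|f(g)|\le C_0/(1+g^2)$. Let $m$ be the entire extension of $g\mapsto-\frac12\int_{-\infty}^gf$, and let $\chi(x)=E[m(x+iZ)]$. Then $\chi$ is real, continuous and $O(1/|x|)$, and it is odd if $f$ is even. For a constant $C_1$ depending only on $C_0$, and all $\eps>0$,
$$\Delta_{\eps\chi}(g)\le\eps f(g)+\frac{C_1\eps^2e^{4\pi^2/a^2}}{(1+|g|)^2}.$$
\end{lemma}

\noindent\textbf{Proof:} since $\int f=0$, both $m(g)$ and $gm(g)$ are bounded on $\R$ by a multiple of $C_0$. Both have exponential type at most $\Omega=2\pi/a$. By \eqref{eq:PL}, $|m(x+iy)|\le Ce^{\Omega|y|}/(1+|x|)$, where $C$ depends only on $C_0$. So $\chi$ is continuous, and
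$$|\chi(x)|\le\frac{2Ce^{\Omega^2/2}}{1+|x|}.$$
It is real because $m(\bar z)=\overline{m(z)}$. If $f$ is even, $m$ and $\chi$ are odd.

Let $Z'$ be an independent copy of $Z$. The law of $Z+iZ'$ is rotation invariant, so the mean value property gives $P\chi(g)=E[m(g+Z+iZ')]=m(g)$. By \eqref{eq:risk}, $\Delta_{\eps\chi}=\eps f+\eps^2P(\chi^2)$. We conclude with \eqref{eq:peetre}.

\medskip
The next lemma is a quantitative form of the admissibility argument of \citet{HL51}.

\begin{lemma}\label{lem:cons}
If $\psi\in\Rb$ and $|A(\psi)|<\infty$, then $\psi\in L^2(\R)$, $\Delta_\psi\in L^1(\R)$, and
$$\int\Delta_\psi=\|\psi\|_2^2\le L(\psi)|A(\psi)|,\qquad\|\Delta_\psi\|_1\le2L(\psi)|A(\psi)|.$$
Moreover, for a universal constant $C$ and all $\Omega\ge1$,
$$\int_{|\xi|>\Omega}|\F\Delta_\psi|\le C\Omega e^{-\Omega^2/2}\left(\|\psi\|_2^2+\|\psi\|_2\right).$$
\end{lemma}

\noindent\textbf{Proof:} by \eqref{eq:risk},
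$$\int_{-R}^RP(\psi^2)=\int_{-R}^R\Delta_\psi+2[P\psi(R)-P\psi(-R)].$$
The right-hand side is bounded above uniformly in $R$, so $\int\psi^2=\int P(\psi^2)<\infty$. Then $P\psi$ is a convolution of two $L^2$ functions and vanishes at infinity. Hence $\int_{-R}^R\Delta_\psi\to\|\psi\|_2^2$. The positive part of $\Delta_\psi$ has integral at most $L(\psi)|A(\psi)|$, and the first claims follow. Finally, for almost every $\xi$,
$$\F\Delta_\psi(\xi)=e^{-\xi^2/2}\left[\F(\psi^2)(\xi)-2i\xi\F\psi(\xi)\right].$$
We bound the first term using $|\F(\psi^2)|\le\|\psi\|_2^2$, and the integral of the second by the Cauchy--Schwarz inequality and Plancherel's theorem.

\begin{lemma}\label{lem:comp}
Let $a_n\to0$ be positive and $M_n\ge e^{-4\pi^2/a_n^2}$. Let $\psi_n\in\Rb$ satisfy $|A(\psi_n)|=O(a_n)$ and $L(\psi_n)=O(M_n)$, and let $f_n(x)=\Delta_{\psi_n}(a_nx)/M_n$. Then $\int f_n\ge0$ and
\begin{equation}\label{eq:hf}
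\int_{|\xi|>\omega}|\F f_n|\to0\qquad\text{for every }\omega>2\pi.
\end{equation}
For any real sequence $(y_n)$, a subsequence of $f_n(y_n+\cdot)$ converges locally uniformly to an element of $\B$.
\end{lemma}

\noindent\textbf{Proof:} by Lemma \ref{lem:cons}, $\int f_n\ge0$, $\|f_n\|_1=O(1)$ and $\|\psi_n\|_2^2=O(M_n)$. The same lemma gives
$$\int_{|\xi|>\omega}|\F f_n|=\frac1{M_n}\int_{|\xi|>\omega/a_n}|\F\Delta_{\psi_n}|=O\left(a_n^{-1}e^{-\omega^2/(2a_n^2)}(1+M_n^{-1/2})\right).$$
This tends to zero because $M_n^{-1/2}\le e^{(2\pi)^2/(2a_n^2)}$. As $\F f_n$ is also uniformly bounded, Fourier inversion shows that $(f_n)$ is uniformly bounded and uniformly equicontinuous. The Arzel\`a--Ascoli theorem provides a locally uniform limit $f$, which is integrable by Fatou's lemma. The convergence also holds in the sense of tempered distributions, so \eqref{eq:hf} implies that $\F f$ vanishes outside $[-2\pi,2\pi]$.

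\subsection{Proof of Theorem \ref{thm:main}}

Fix $\ell>\ell_K$, so that $\ell>1$. By Point 2 of Lemma \ref{lem:J}, there are $S\in\B$ and $d>0$ with $S\le\one_{(0,\ell)}$, $S(x)=O(x^{-2})$ and $2\int S=K+2d$. Let $a=\eta/\ell$ and
\begin{equation}\label{eq:f}
f(g)=S\left(\frac{g-c}{a}\right)+S\left(\frac{-g-c}{a}\right)-KF\left(\frac ga\right)-2d\,k\left(\frac ga\right).
\end{equation}
Then $f$ is even, $f(a\,\cdot)\in\B$ and $\int f=0$. Since $a\le1$, we have $|f(g)|\le C_0/(1+g^2)$ with $C_0$ independent of $\eta$. With $\chi$ and $C_1$ from Lemma \ref{lem:inv}, define
\begin{equation}\label{eq:eps}
\psi=\eps\chi,\qquad\eps=\frac{da^2}{2\pi^2C_1}e^{-4\pi^2/a^2}.
\end{equation}
The first two terms of \eqref{eq:f} sum to at most $\one_{W_{c,\eta}}(g)$. Lemma \ref{lem:inv} and \eqref{eq:k} therefore yield
$$\Delta_\psi(g)\le\eps\left[\one_{W_{c,\eta}}(g)-KF(g/a)-d\,k(g/a)\right].$$
Because $k>0$, it follows that $\Delta_\psi<0$ outside $W_{c,\eta}$, that $L(\psi)\le\eps$, and that
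\begin{equation}\label{eq:gain}
G(\psi)\ge\eps[K+d\,k(0)]>KL(\psi).
\end{equation}
The function $\psi$ is odd, continuous and $O(1/|x|)$, so the three points follow from Lemma \ref{lem:limit}.

\subsection{Proof of Theorem \ref{thm:price}}

The statements on the value of $\ell_K$ follow from Points 1 and 3 of Lemma \ref{lem:J}, the expression in Point 3 being continuous and strictly increasing from $0$ to $1$.

\subsubsection*{Lower bound}

In \eqref{eq:eps} and \eqref{eq:gain}, $d$ and $C_1$ do not depend on $\eta$. Hence $\liminf_{\eta\to0}\eta^2\log G(\psi)\ge-4\pi^2\ell^2$. This holds for every $\ell>\ell_K$. Letting $\ell$ decrease to $\ell_K$ slowly enough as $\eta\to0$ gives functions that satisfy Theorem \ref{thm:main} and $\liminf\eta^2\log G(\psi)\ge-4\pi^2\ell_K^2$.

\subsubsection*{Upper bound}

Let $\ell>0$. Suppose that $\eta_n\to0$ and that $\psi_n$ satisfies the constraints defining $G^*_{K,c}(\eta_n)$, with $G(\psi_n)\ge e^{-4\pi^2\ell^2/\eta_n^2}$. It suffices to show that $\ell\ge\ell_K$.

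Apply Lemma \ref{lem:comp} with $a_n=\eta_n/\ell$ and $M_n=G(\psi_n)$. Let $y_n^0=0$, $y_n^1=c/a_n$ and $y_n^2=-c/a_n-\ell$. Then $f_n(0)=-1$, $f_n\le1/K$, and $f_n\le0$ outside the two intervals $(y_n^j,y_n^j+\ell)$, $j=1,2$. Along a subsequence, $f_n(y_n^j+\cdot)\to f^j\in\B$ for $j=0,1,2$. The distances between the three centers diverge, so
$$f^0\le0,\qquad f^0(0)=-1,\qquad Kf^j\le\one_{(0,\ell)}\quad(j=1,2).$$
By \eqref{eq:poisson}, $\int f^0\le-1$. By the definition of $J$, $\int f^j\le J(\ell)/K$ for $j=1,2$.

Fix $R>\ell$. For large $n$, the intervals $[y_n^j-R,y_n^j+R]$ are disjoint and $f_n\le0$ outside their union. Hence
$$0\le\int f_n\le\sum_{j=0}^2\int_{-R}^Rf_n(y_n^j+x)dx.$$
Letting $n\to\infty$ and then $R\to\infty$ gives $0\le-1+2J(\ell)/K$. By Point 1 of Lemma \ref{lem:J}, $J(\ell')>K/2$ for all $\ell'>\ell$. Thus $\ell\ge\ell_K$.

\subsection{Proof of Theorem \ref{thm:dom}}

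\subsubsection*{Proof of Point 1}

Let $\eps=2^{-18}$, $b=2^{27}$ and $q(y)=y^5-13y^3+29y$. Then $\psi_*=\psi_0-\eps v_1-v_2$, where
$$v_1(x)=(1+x^2)q(2x)e^{-3x^2/2},\qquad v_2(x)=\frac{3[x+\psi_0(x)]}{2(b+x^2)}.$$
Let $\mathcal Dv=v'-\psi_0v$. By \eqref{eq:risk} and $(\eps v_1+v_2)^2\le2\eps^2v_1^2+2v_2^2$,
\begin{equation}\label{eq:diff}
\Delta_{\psi_*}-\Delta_{\psi_0}\le2\eps P(\mathcal Dv_1)+2\eps^2P(v_1^2)+2P(v_2^2+\mathcal Dv_2).
\end{equation}
Completing the square shows that for any polynomial $Q$,
\begin{equation}\label{eq:sq}
2P\left[Q(2x)e^{-3x^2/2}\right](g)=e^{-3g^2/8}E[Q(g/2+Z)].
\end{equation}
We bound the three terms of \eqref{eq:diff} in turn.

First, $\mathcal Dv_1(x)=\frac18Q(2x)e^{-3x^2/2}$, with
$$Q(y)=(16+4y^2)q'(y)-(8y+3y^3)q(y)=-3y^8+51y^6-59y^4-740y^2+464.$$
The moments of the normal distribution give
$$E[Q(t+Z)]=-3-t^2(59-76t^2+33t^4)-3t^8\le-3,$$
since $76^2<4\cdot59\cdot33$. By \eqref{eq:sq}, $2P(\mathcal Dv_1)(g)\le-\frac38e^{-3g^2/8}$.

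Second, with $y=2x$,
$$v_1(x)e^{3x^2/4}=\tfrac14\left(y^7-9y^5-23y^3+116y\right)e^{-3y^2/16}.$$
We have $|y|^je^{-3y^2/16}\le(8j/(3e))^{j/2}\le j^{j/2}$. Both $7^{7/2}+116$ and $9\cdot5^{5/2}+23\cdot3^{3/2}$ are smaller than $1024$. So $|v_1(x)|\le2^8e^{-3x^2/4}$, and $2P(v_1^2)(g)\le2^{16}e^{-3g^2/8}$.

Third, $\mathcal D(x+\psi_0)=(2-x^2)/(1+x^2)^2$, which leads to
$$v_2^2+\mathcal Dv_2=\frac{3(2-x^2)}{2(1+x^2)^2(b+x^2)}\left[1+\frac{x^2(2+x^2)}{2(b+x^2)}\right].$$
The bracket is positive and at most $(1+x^2)^2$. The whole expression is thus at most $(3/b)\one\{x^2\le2\}\le(3e^3/b)e^{-3x^2/2}$.

Inserting these bounds in \eqref{eq:diff},
$$\Delta_{\psi_*}(g)-\Delta_{\psi_0}(g)\le\left(-\frac{3\eps}8+2^{16}\eps^2+\frac{3e^3}b\right)e^{-3g^2/8}=\frac{3e^3-64}{2^{27}}\,e^{-3g^2/8}<0.$$

\subsubsection*{Proof of Point 2}

With $w(x)=1/(1+x^2)$, we have $\psi_0'=2w^2-w$ and $\psi_0^2-2\psi_0'=3w-5w^2\le9/20$. Hence $L(\psi_0)\le9/20$. The identity $E[Z\psi_0(Z)]=E[\psi_0'(Z)]$ gives $E[w(Z)^2]=1/2$. Also,
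$$E[w(Z)]=\int_0^\infty\frac{e^{-s}}{\sqrt{1+2s}}\,ds=\frac{\Pr(Z>1)}{\phi(1)}<\frac{0.16}{0.24}=\frac23.$$
Thus $G(\psi_0)=5/2-3E[w(Z)]>1/2$. The other inequalities follow from Point 1. Lemma \ref{lem:limit} now shows that $\bh_{\psi_*}$ satisfies Points 1 and 2 of Theorem \ref{thm:main}.

\subsubsection*{Proof of Point 3}

If $x\psi(x)\to\alpha$ and $x^2\psi'(x)\to-\alpha$, then $x^2(\psi^2-2\psi')\to\alpha^2+2\alpha$. Apply \eqref{eq:tail}, with $\alpha=1$ for $\psi_0$ and $\alpha=-1/2$ for $\psi_*$.

\subsection{Proof of Theorem \ref{thm:meas}}

\subsubsection*{Construction}

Let $\ell>K+1$. By Lemma \ref{lem:J}, there are $S\in\B$ and $d>0$ with $S\le\one_{(0,\ell)}$, $S(x)=O(x^{-2})$ and $\int S=K+2d$. Repeat the proof of Theorem \ref{thm:main} with $f(g)=S(g/a)-KF(g/a)-2d\,k(g/a)$ in place of \eqref{eq:f}. The resulting $\psi$ satisfies $A(\psi)\subset(0,\eta)$ and \eqref{eq:gain}. Hence all limit points are at most $\ell$, and so at most $K+1$.

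\subsubsection*{Converse}

Let $\ell>0$. Suppose that $\eta_n\to0$ and that $\psi_n$ satisfies the constraints defining $\Gamma_K(\eta_n)$, with $G(\psi_n)\ge e^{-4\pi^2\ell^2/\eta_n^2}$. Let $a_n=\eta_n/\ell$. We must show that $\ell\ge1$ and that $\ell\ge(\sqrt{K+1}-1)^2$.

Assume that $\ell<1$. Apply Lemma \ref{lem:comp} with $M_n=\sup|\Delta_{\psi_n}|$. After translating $f_n$ and taking a subsequence, $f_n\to f\in\B$ locally uniformly, with $|f(0)|\ge1/2$. Also, $|\{f_n>0\}|\le\ell$. Fix $2\pi<\omega_1<\omega_2<2\pi/\ell$. For $u>0$, the sum of $1/j$ over the integers $j\in[u/\omega_2,u/\omega_1]$ is at most $\omega_2/\omega_1$. So by \eqref{eq:hf},
$$\int_{\omega_1}^{\omega_2}\sum_{j\ne0}|\F f_n(j\xi)|\,d\xi\le\frac{\omega_2}{\omega_1}\int_{|u|\ge\omega_1}|\F f_n(u)|\,du\to0.$$
We can therefore choose $\xi_n\in[\omega_1,\omega_2]$ with $\delta_n:=\sum_{j\ne0}|\F f_n(j\xi_n)|\to0$. Let $p_n=2\pi/\xi_n\in(\ell,1)$. The periodic function $p_n\sum_jf_n(\cdot+jp_n)$ has Fourier coefficients $\F f_n(j\xi_n)$, and $\F f_n(0)\ge0$. Hence
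$$p_n\sum_jf_n(s+jp_n)\ge-\delta_n\quad\text{for almost every }s.$$
The set of $s\in[0,p_n]$ for which some term of this sum is positive has measure at most $\ell$. It follows that $-\delta_n/\ell\le f_n\le0$ on a set $E_n\subset[0,1]$ of measure at least $2\pi/\omega_2-\ell>0$. Then $f$ vanishes on $\limsup E_n$, which has positive measure. Since $f$ is entire, $f=0$, a contradiction. Thus $\ell\ge1$.

For the second inequality we may assume $K>0$. Apply Lemma \ref{lem:comp} with $M_n=G(\psi_n)$ and no translation. The positive part of $f_n$ has integral at most $\ell/K$. So does its negative part, because $\int f_n\ge0$. The limit $f\in\B$ thus satisfies $f(0)=-1$, $Kf\le1$ and $K\int\max(-f,0)\le\ell$. For $R>0$, the function $H=(1-Kf)F(\cdot/R)$ is nonnegative, integrable and of exponential type at most $2\pi(1+1/R)$. After rescaling, \eqref{eq:poisson} gives
$$K+1=H(0)\le(1+1/R)\int H\le(1+1/R)(R+\ell).$$
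Taking $R=\sqrt\ell$ yields $K+1\le(1+\sqrt\ell)^2$.

\subsection{Proof of Proposition \ref{prop:neg}}

\subsubsection*{Proof of Point 1}

Suppose that $A=A(\psi)$ has finite measure. Replacing $\psi(x)$ with $-\psi(-x)$ if needed, assume that $\psi$ is not almost everywhere zero on $(0,\infty)$. Write $P\psi=\phi\,(H_+-H_-)$, where
$$H_\pm(g)=\int_{\pm x>0}|\psi(x)|e^{gx-x^2/2}dx.$$
On $[0,\infty)$, $H_-$ and $H_-'$ are bounded, while $H_+$ is positive and grows at least exponentially. Let $u=(\log(\phi H_+))'$. Since $H_+$ is log-convex, $u'\ge-1$.

If $g\ge0$ and $g\notin A$, \eqref{eq:risk} gives $(P\psi)'(g)\ge0$. Thus, for some constants $C,\kappa>0$,
$$u(g)\ge\frac{H_-'(g)-gH_-(g)}{H_+(g)}\ge-Ce^{-\kappa g}.$$
Let $g_0=|A|+1$. For every $g\ge g_0$, the interval $[g-g_0,g]$ contains a point outside $A$, so $u(g)\ge-C-g_0$. These two bounds show that the negative part of $u$ is integrable on $[g_0,\infty)$. Hence $\phi H_+$ is bounded away from zero there. But $\phi H_+=P(\psi\one_{(0,\infty)})$ vanishes at infinity, because $\psi\in L^2$ by Lemma \ref{lem:cons}. This is a contradiction.

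\subsubsection*{Proof of Point 2}

The ratio $z^2\phi(z)/[\phi(z-1)+\phi(z+1)]$ is bounded, and so is $P(\psi^2)$. Hence $E[Z^2\psi(g+Z)^2]$ is bounded in $g$. Let $t=\zeta(g/R)\in[0,1]$. Since $\zeta$ is $1$-Lipschitz,
$$|\psi_R(g+Z)-t\psi(g+Z)|\le\frac{|Z\psi(g+Z)|+1}R.$$
By the triangle inequality in $L^2$, $\Delta_{\psi_R}(g)\le\Delta_{t\psi}(g)+C/R$. By convexity, $\Delta_{t\psi}\le t\Delta_\psi$.

Next, $v(x)=-x/(R^2+x^2)$ satisfies $v^2-2v'=(2R^2-x^2)/(R^2+x^2)^2$, so $g^2\Delta_v(g)\to-1$ by \eqref{eq:tail}. The function $\psi_R-v$ is square integrable with compact support, so $\Delta_{\psi_R}(g)-\Delta_v(g)=o(g^{-2})$. Thus $g^2\Delta_{\psi_R}(g)\to-1$.

\subsection{Proof of Theorem \ref{thm:rates}}

Under Assumption \ref{A2}, $r_n\widehat s$ and $r_n[\Vh(\bh_C)-\covh]/\widehat s$ converge in probability to $\sigma_C$. Let $\psi$ be continuous and vanish at infinity. Point 1 follows because $|T|\convP\infty$. In the local case, let $g=(h-\mu)/\sigma_C$ and $\nu=\mu/\sigma_C$. As in Lemma \ref{lem:limit}, the limit is $U_h=\mu+\sigma_C[\psi(g+Z)-Z]$. For $\psi=\eps\chi$ and $m=P\chi$, we get
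\begin{equation}\label{eq:biased}
\frac{E(U_h^2)-\mu^2-\sigma_C^2}{\sigma_C^2}=\eps^2P(\chi^2)(g)-2\eps\left[m'(g)-\nu m(g)\right].
\end{equation}
Let $\lambda=B+1$ and $W=W_{c,\eta}$. It suffices to find an odd continuous $\chi$ with $\chi(x)=O(e^{-\lambda|x|})$ and
\begin{equation}\label{eq:target}
\inf_{g\notin W}e^{\lambda|g|}\left[m'(g)-B|m(g)|\right]>0,\qquad m'(0)>K\sup_W\left(|m'|+B|m|\right).
\end{equation}
Indeed, we then have $m(0)=0$ and $P(\chi^2)(g)=O(e^{-\lambda|g|})$. For $\eps$ small enough, \eqref{eq:biased} yields Point 2 simultaneously for all $|\nu|\le B$.

\medskip
We first define an odd $C^1$ function $m_*$ that satisfies \eqref{eq:target}. Let $\theta$ be odd, $C^1$ and nondecreasing, with $\theta'(0)=1$ and $\theta=1$ on $[2,\infty)$. For $N\ge2/c$, set $m_*(g)=\theta(Ng)e^{\lambda g}$ on $[0,c]$ and $m_*(g)=-e^{-\lambda g}$ on $[c+\eta,\infty)$. On $[c,c+\eta]$, use a $C^1$ interpolation that does not depend on $N$. The first condition holds because $\lambda>B$. The second holds for large $N$, because $m_*'(0)=N$.

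\medskip
Let $X$ be the space of $C^1$ functions $u$ such that $e^{\lambda|g|}(|u(g)|+|u'(g)|)$ vanishes at infinity, normed by the supremum of that quantity. The conditions \eqref{eq:target} are preserved when a small element of $X$ is added to $m_*$. Let $\chi_0$ be odd and continuous, with $\chi_0(x)=-e^{-\lambda x-\lambda^2/2}$ for $x\ge1$. Since $P(e^{-\lambda x-\lambda^2/2})(g)=e^{-\lambda g}$, the function $m_*-P\chi_0$ and its derivative have Gaussian tails. So $m_*-P\chi_0\in X$.

We claim that the functions $P\chi_1$, with $\chi_1$ continuous and compactly supported, are dense in $X$. A continuous linear functional on $X$ has the form $\Lambda(u)=\int u\,d\tau_0+\int u'd\tau_1$, with $\int e^{-\lambda|g|}d|\tau_j|<\infty$. If $\Lambda$ annihilates every such $P\chi_1$, Fubini's theorem gives $\Lambda(\phi(\cdot-x))=0$ for all $x$. The entire function $z\mapsto\Lambda(g\mapsto\phi(g)e^{zg})$ then vanishes on $\R$, and hence on $i\R$. So the tempered distribution $\phi\Lambda$ has zero Fourier transform. Thus $\Lambda$ vanishes on smooth compactly supported functions, which are dense in $X$. The claim follows from the Hahn--Banach theorem.

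Choose $\chi_1$ with $P\chi_1$ close enough to $m_*-P\chi_0$ in $X$. Replacing $\chi_1$ with its odd part does not increase the distance. Then $\chi=\chi_0+\chi_1$ satisfies \eqref{eq:target}, which completes the proof.

\end{document}
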